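# Sequential Sampling from Multiple Populations Beyond the Species Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner spends $T$ draws on $K$ unknown populations that share an unbounded set of species, and chooses each population after seeing the earlier draws. Existing guarantees for this problem concern one objective, the number of distinct species found. We treat every objective that ignores species labels and changes by at most one per observation, such as the number of species seen at least twice. Against the best adaptive policy that knows the populations, the minimax regret per draw over this class is of order
$$\frac{K}{\log T}\,\log\Big(1+\frac{\log T}{K}\Big).$$
We also classify the individual objectives that pay each species an eventually affine function of its count. Exactly three rates occur, according to whether the Poisson transform of that function is linear, concave but not linear, or not concave. The upper bounds rest on a lemma that extends Good–Toulmin extrapolation to all bounded functions of a count, with absolute constants.

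## 1 Introduction

Consider a study that collects $T$ specimens, one at a time, from $K$ populations. Each specimen belongs to a species, which might be a genetic variant, a cell type or a failure mode of a system. The species distributions are unknown, they may overlap, and their supports may be far larger than $T$. The pooled collection is scored at the end. We compare a learner's expected score with that of an oracle that knows the distributions and also adapts to its own draws.

The best studied score is the number of distinct species. Bubeck et al. (2013) introduced the sequential problem for this score. They proved regret $O(\sqrt{K\log T/T})$ per draw when the populations share no species of interest, in which case the oracle is greedy. Raghunathan et al. (2017) studied prediction and budget allocation for overlapping populations. Their guarantees concern the prediction of the number of new species. They point out that applications also call for other statistics, such as the number of species seen at least twice, and that good estimators for these are hard to construct. For those statistics they propose a histogram method and evaluate it experimentally.

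**Main research questions.** This leaves the allocation problem for a general statistic unresolved. Can a learner approach the oracle when no population can be learned from $T$ draws? How many populations can it handle? Which property of the statistic determines the rate?

**Main contributions of this paper.** Let
$$\rho(K,T)=\frac{K}{\log T}\log\Big(1+\frac{\log T}{K}\Big).$$

1. From $t$ draws, one can predict all label-invariant Lipschitz statistics of a sample $r$ times larger, simultaneously, with normalized error $O((K/t)^{c/r})$ (Theorem 1).
2. Every such statistic can be maximized with regret $O(\rho(K,T))$ per draw (Theorem 2). No additivity, monotonicity or concavity is needed.
3. Every nonzero additive statistic of finite order has minimax regret of order $\sqrt{K/T}$, $1/\log(T/K)$ or $\rho(K,T)$, and a one-dimensional concavity test decides which (Theorem 4).

The number of species seen at least twice has the third rate. Theorem 2 is therefore tight, including its $\log\log T$ factor, and this score admits vanishing regret if and only if $K=o(\log T)$.

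**Previous works on discovery and extrapolation.** Prediction of unseen species goes back to Good and Toulmin (1956). Orlitsky et al. (2016) proved that the optimal normalized error for the species count is $t^{-\Theta(1/r)}$. Valiant and Valiant (2016) also reached logarithmic extrapolation factors, and Polyanskiy and Wu (2019) found the exponent by complex analysis. Hao and Li (2020) treat species of a prescribed multiplicity. Hao and Orlitsky (2020) treat additive Lipschitz properties, with error polynomial in $r/\log t$. The error in Theorem 1 is exponentially small in $(\log t)/r$ for fixed $K$, and the theorem covers non-additive statistics. Its predictor is a minimum-distance fit, as in Jana et al. (2020).

Battiston et al. (2018) and Dumitrascu et al. (2018) give Thompson sampling methods for species discovery, the latter using Good–Toulmin estimates.

We split regret into a pseudo regret and horizon gaps, and bound the gaps uniformly over policies, following Cassel et al. (2018). Their bounds require each arm's empirical distribution to concentrate around the true one, so here we center on a different object. Theorem 3 uses the Frank–Wolfe approach to concave bandit objectives (Agrawal and Devanur, 2014; Berthet and Perchet, 2017). Our lower bounds use moment matching as developed by Valiant and Valiant (2011) and Wu and Yang (2016).

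**Organization.** Section 2 gives an example and Section 3 the model. Section 4 states the results and outlines their proofs. Section 5 applies them, and Sections 6 and 7 describe what remains. Complete proofs are in the appendices.

## 2 A Motivating Example

Suppose a species counts only after a second sighting confirms it. Take two disjoint populations, each uniform on $T$ species. Giving a fraction $w$ of the budget to the first yields about $T[f(w)+f(1-w)]$ confirmed species, where $f(\lambda)=1-(1+\lambda)e^{-\lambda}$. This is about $0.26T$ at $w=1$ and $0.18T$ at $w=1/2$.

Splitting the budget is thus costly. If the two populations are unknown and unequal, a learner with vanishing regret must settle on one after $o(T)$ draws from the other. By then it has seen only a vanishing fraction of that population's species. It must predict the score of a large sample from a much smaller one, without estimating the distribution. The accuracy of that prediction will determine the regret.

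## 3 Problem Formulation

**Model and admissible policies.** An instance consists of distributions $P_1,\dots,P_K$ (the arms) on a countably infinite set, and a subset $A$ of species of interest. Arm $i$ holds an i.i.d. sequence with law $P_i$, and these sequences are independent. A pull reveals the next entry and whether it lies in $A$. A policy makes $T$ pulls, each chosen from past observations and independent randomness.

We write $n^\pi$ for the final vector of pull counts of policy $\pi$, and $|u|=\sum_iu_i$ for $u\in\mathbb R_+^K$. For $x\in A$, let $p(x)=(P_1(x),\dots,P_K(x))$. Sums over $x$ range over $A$.

**Profile criteria.** The *profile* of a sample with counts $N(x)$ is the sequence
$$S_k=\#\{x\in A:N(x)\ge k\},\qquad k\ge1 .$$
A *Lipschitz criterion* is a known function $U$ of the profile that changes by at most one when one observation is added. It may depend on $T$.

Passing from $S$ to $S'$ through their coordinatewise minimum, one observation at a time, gives $|U(S)-U(S')|\le\|S-S'\|_1$. We fix a 1-Lipschitz extension of $U$ to $\ell_1$, for instance $U(s)=\inf_S\{U(S)+\|s-S\|_1\}$.

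**Additive criteria.** For a function $h$ on the nonnegative integers, its Poisson transform is $\Pi h(\lambda)=\mathbb E\,h(\mathrm{Poi}(\lambda))$. A criterion is *additive* if $U=\sum_x\varphi(N(x))$, where $\varphi(0)=0$ and the increments $\psi(k)=\varphi(k+1)-\varphi(k)$ lie in $[-1,1]$. For these criteria we use the linear extension $U(s)=\sum_{k\ge1}\psi(k-1)s_k$.

Set $f=\Pi\varphi$. Then $f'=\Pi\psi$, $|f'|\le1$ and $|f''|\le2$ on $[0,\infty)$. The criterion has *finite order* if $\psi(k)$ equals a constant $a$ for all large $k$. In that case
$$f(\lambda)=a\lambda+a_0+e^{-\lambda}P(\lambda),\qquad |f'(\lambda)-a|\le C_\varphi e^{-\lambda/2},\qquad \lambda|f''(\lambda)|\le C_\varphi ,\tag{1}$$
where $P$ is a polynomial that is identically zero only if $\varphi$ is linear.

**Oracle and regret.** Let $S^\pi$ be the final profile under $\pi$. The regret per draw is
$$R_\pi=\frac1T\Big(\sup_{\pi'}\mathbb E\,U(S^{\pi'})-\mathbb E\,U(S^\pi)\Big)\le2 ,$$
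where $\pi'$ may depend on the instance. The minimax regret $R^*(U,K,T)$ is the infimum over $\pi$ of the supremum of $R_\pi$ over instances.

**Assumptions.** Throughout, $T\ge K\ge2$. Nothing is assumed about the arms or about $A$. The positive constants $c,C$ are absolute, while $c_\varphi,C_\varphi$ depend only on $\varphi$. Their values may change between occurrences.

## 4 Main Results

**Theorem (informal).** *Every Lipschitz criterion has vanishing regret when $K=o(\log T)$. A finite-order additive criterion has vanishing regret beyond this range exactly when its Poisson transform is concave, and then $K=o(T)$ suffices.*

### 4.1 The Oracle and the Regret Decomposition

For a summable nonnegative sequence $\lambda=(\lambda_x)$, define its *Poisson profile* by
$$s[\lambda]_k=\sum_x\mathbb P(\mathrm{Poi}(\lambda_x)\ge k).$$
For $u\in\mathbb R_+^K$, let $s(u)$ be the Poisson profile of $\lambda_x=\langle u,p(x)\rangle$. Put
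$$\Phi(u)=U(s(u)),\qquad \Phi^*=\max_{|u|=T}\Phi(u),\qquad \bar R_\pi=\frac{\Phi^*-\mathbb E\,\Phi(n^\pi)}{T}.$$
We call $\bar R_\pi$ the pseudo regret. Poisson laws are stochastically ordered, so $\|s(u)-s(v)\|_1\le\|u-v\|_1$, and $\Phi$ is 1-Lipschitz. For additive criteria, $\Phi(u)=\sum_xf(\langle u,p(x)\rangle)$.

For an integer vector $n$, let $S(n)$ be the profile obtained by pooling the first $n_i$ entries of each arm $i$.

**Lemma 1 (Uniform profile concentration).** *For every integer $t\ge K$,*
$$\mathbb E\max_{|n|=t}\|S(n)-s(n)\|_1\le Ct\,(K/t)^{1/4}.$$

Since $S^\pi=S(n^\pi)$, this lemma controls all policies at once, including the oracle.

**Proposition 1 (Horizon gap).** *For every Lipschitz criterion, instance and policy, $|R_\pi-\bar R_\pi|\le C(K/T)^{1/4}$.*

Both are proved in Appendix A. Up to this error, the oracle is a fixed allocation.

### 4.2 Extrapolating the Profile

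**Lemma 2 (Poisson extrapolation).** *Let $r,\ell\ge1$ be real, and let $\psi$ be any function from the nonnegative integers to $[-1,1]$. There is a function $h$ with*
$$\|h\|_\infty\le5e^{3\ell},\qquad \sup_{\lambda\ge0}|\Pi h(\lambda)-\Pi\psi(r\lambda)|\le32e^{-\ell/(8r)} .$$

**Proof sketch** (details in Appendix B). A $\mathrm{Poi}(\lambda)$ count can be turned into a planar Gaussian vector whose center has length $\sqrt\lambda$. As a function of that center, $\Pi\psi(r\lambda)$ is entire, and its growth bound does not depend on $\psi$. We discard its frequencies above order $\sqrt\ell$ and deconvolve the rest.

Given $S(n)$ with $|n|=t$, choose a nonnegative sequence $\mu$ with sum at most $t$ that minimizes $\|s[\mu]-S(n)\|_1$ up to an additive error of one. The *predicted profile* is $\hat s_r(n)=s[r\mu]$.

**Theorem 1 (Profile prediction).** *For all integers $t\ge K$ and real $r\ge1$,*
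$$\mathbb E\max_{|n|=t}\frac{\|\hat s_r(n)-s(rn)\|_1}{rt}\le C\,(K/t)^{1/(192r)} .$$

### 4.3 Learning Algorithms

**General criteria.** The *predict-then-commit* policy sets
$$t=\Big\lceil \frac{400\,T}{\log T}\log\frac{\log T}{K}\Big\rceil,\qquad r=T/t .$$
It pulls every arm $t$ times and finds $\hat n$ maximizing $U(\hat s_r(n))$ over $|n|=t$. It then divides the remaining pulls in proportion to $\hat n$. If $K\le t\le T/K$ fails, it plays arbitrarily.

**Theorem 2 (All Lipschitz criteria).** *For every Lipschitz criterion and every instance, predict-then-commit has regret at most $C\rho(K,T)$.*

**Concave criteria.** When $f$ is concave, the learner can avoid exploring each arm separately. It follows the gradient of $\Phi$ at its current allocation, rescaled to the full budget.

Set $\ell=\frac1{24}\log(T/K)$, $H=5e^{3\ell}$, $\delta=(K/T)^{1/4}$ and $\eta=\sqrt{\delta/T}/H$. If $\ell<1$, play arbitrarily. Otherwise, let $h_j$ be given by Lemma 2 for the increments $\psi$ and the factor $r_j=T/j$. The *extrapolated gradient* policy runs stages $j=1,\dots,T$.

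1. Let $q_j$ minimize $\eta\sum_{j'<j}\langle q,z_{j'}\rangle-2\sum_i\sqrt{q(i)}$ over the simplex. Draw $I_j\sim q_j$.
2. With probability $1-\delta$, set $z_j=0$. Otherwise pull $I_j$ once (a *probe*), observe a species $x$, and set $z_j=\frac{H-Y_j}{\delta q_j(I_j)}e_{I_j}$. Here $Y_j=0$ if $x\notin A$, and $Y_j=a$ if $x\in A$ was returned by an earlier probe. In the remaining case $Y_j=h_j(M_{j-1}(x))$.
3. Pull $I_j$ an independent $\mathrm{Poi}(1)$ number of times. Let $M_j(x)$ count the occurrences of $x$ in all non-probe pulls so far.

The policy stops after $T$ pulls. If the stages end first, it gives the remaining pulls to arm 1.

**Theorem 3 (Concave criteria).** *If $U$ is additive of finite order and $f$ is concave, this policy has regret at most $C_\varphi/\log(1+T/K)$.*

Theorems 2 and 3 are proved in Appendix C.

### 4.4 Minimax Regret

**Theorem 4 (Classification).** *Let $U$ be additive of finite order, with $\varphi\not\equiv0$. For all $K\ge2$ and $T\ge C_\varphi K$, up to factors that depend only on $\varphi$,*
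$$R^*(U,K,T)\asymp\begin{cases}\sqrt{K/T}&\text{if $f$ is linear,}\\[2pt] 1/\log(T/K)&\text{if $f$ is concave and not linear,}\\[2pt] \rho(K,T)&\text{if $f$ is not concave.}\end{cases}$$

**Proof sketch** (details in Appendix D). In the third case, an interval on which $f$ is convex gives a pool of shared species that penalizes every split of the budget. One arm also has an advantage $\varepsilon$ that stays undetectable for order $T\log(1/\varepsilon)/\log T$ pulls. The learner either forgoes $\varepsilon$ or pays for testing order $K$ arms. In the second case, we pair up the arms and hide which member of each pair is better.

**Discussion.** The third rate is the order of $\min_{0<\varepsilon\le1}\{\varepsilon+K\log(1/\varepsilon)/\log T\}$. It is attained with a single pilot sample. For non-concave criteria, further rounds of adaptation therefore improve the minimax regret by at most a constant factor.

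## 5 Illustrative Examples

### 5.1 Additive criteria

Fix an integer $m\ge2$. Theorem 4 gives the following rates.

| Score | $\varphi(k)$ | Minimax regret |
|---|---|---|
| Specimens of interest | $k$ | $\sqrt{K/T}$ |
| Distinct species | $\mathbb 1\{k\ge1\}$ | $1/\log(T/K)$ |
| Up to $m$ specimens per species | $\min(k,m)$ | $1/\log(T/K)$ |
| Species seen at least $m$ times | $\mathbb 1\{k\ge m\}$ | $\rho(K,T)$ |
| Records in groups of size at least $m$ | $(k/m)\mathbb 1\{k\ge m\}$ | $\rho(K,T)$ |
| Singletons | $\mathbb 1\{k=1\}$ | $\rho(K,T)$ |

In the fourth and fifth rows, $f(0)=f'(0)=0$ and $f>0$ elsewhere, so $f$ is not concave. In the last row, $f(\lambda)=\lambda e^{-\lambda}$.

The test must be applied to $f$ rather than $\varphi$. The function with increments $(1,0,\frac14,0,0,\dots)$ is not concave. However, $f''(\lambda)=-e^{-\lambda}(1-\lambda/4+\lambda^2/8)<0$, so it has the second rate.

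### 5.2 Non-additive criteria

Theorem 2 covers the number of specimens in the $j$ most frequent species, which is $\sum_k\min(S_k,j)$. It also covers the minimum of any family of Lipschitz scores that vanish on the empty sample, which describes a study serving several analyses. Its constant is absolute, so thresholds such as $j$ and $m$ may grow with $T$.

## 6 Limitations

**Computation.** Predict-then-commit enumerates allocations, and we make no efficiency claim for it. We have not optimized constants.

**Scope of the classification.** For a Lipschitz criterion that is not additive of finite order, Theorem 2 gives only an upper bound. The entropy of the sample, multiplied by $T$, has differences of order $\log T$ and is not covered.

**Known horizon.** Both policies use $T$.

## 7 Open Problems and Future Directions

A classification of non-additive criteria remains open. It would also be useful to identify conditions on the populations, such as power-law tails, that restore polynomial rates for non-concave scores.

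## Appendix A. Proofs of Section 4.1

**Proof of Lemma 1.** Fix $n$ with $|n|=t$, and draw independent $\tilde n_i\sim\mathrm{Poi}(n_i)$. Then
$$\mathbb E\|S(n)-S(\tilde n)\|_1\le\mathbb E\|n-\tilde n\|_1\le\sqrt{Kt}.$$
In the sample of size $\tilde n$, the counts $N(x)$ are independent Poisson variables with means $\lambda_x=\langle n,p(x)\rangle$, and $\sum_x\lambda_x\le t$. We split $S(\tilde n)-s(n)$ between two groups of species.

A species with $\lambda_x>\sqrt t$ contributes expected norm at most
$$\mathbb E|N(x)-N'(x)|\le\sqrt{2\lambda_x}\le\sqrt2\,\lambda_xt^{-1/4},$$
where $N'$ is an independent copy. Together these species contribute at most $\sqrt2\,t^{3/4}$.

For the other species, let $m_k$ be the sum of the probabilities $\mathbb P(N(x)\ge k)$. Their contribution to coordinate $k$ has variance at most $m_k$. The identity $\mathbb E[Ng(N)]=\lambda\,\mathbb E g(N+1)$ for $N\sim\mathrm{Poi}(\lambda)$ gives
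$$\sum_km_k\Big(1+\frac k{\sqrt t}\Big)^2\le\sum_{x:\lambda_x\le\sqrt t}\lambda_x\,\mathbb E\Big(1+\frac{N(x)+1}{\sqrt t}\Big)^2\le12t .$$
Since $\sum_{k\ge1}(1+k/\sqrt t)^{-2}\le\sqrt t$, Cauchy–Schwarz yields $\sum_k\sqrt{m_k}\le4t^{3/4}$. Hence
$$\mathbb E\|S(n)-s(n)\|_1\le\sqrt{Kt}+6t^{3/4}.$$

The variable $\|S(n)-s(n)\|_1$ is a function of $t$ independent draws, with differences at most 2. By McDiarmid's bound it is sub-Gaussian with variance proxy $t$. There are at most $(2et/K)^K$ vectors $n$, so taking the maximum adds at most $\sqrt{2tK\log(2et/K)}$ to the expectation. Each of the three terms is at most $Ct(K/t)^{1/4}$. ∎

**Proof of Proposition 1.** Let $\Gamma=CT(K/T)^{1/4}$. By Lemma 1, every policy satisfies $|\mathbb E U(S^\pi)-\mathbb E\Phi(n^\pi)|\le\Gamma$. The oracle value is therefore at most $\Phi^*+\Gamma$. Rounding a maximizer of $\Phi$ shows that it is at least $\Phi^*-K-\Gamma$. Thus $T|R_\pi-\bar R_\pi|\le2\Gamma+K$. ∎

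## Appendix B. Proofs of Section 4.2

**Proof of Lemma 2.** The power series of $\Pi\psi$ gives
$$|\Pi\psi(\lambda)|\le e^{|\lambda|-\operatorname{Re}\lambda},\qquad\lambda\in\mathbb C.\tag{2}$$
Let $F(x_1,x_2)=\Pi\psi(r(x_1^2+x_2^2))$. This function is entire. By (2), $|F(x_1+iy,x_2)|\le e^{2ry^2}$ for real $x_1,x_2,y$.

*Truncating frequencies.* Put $b=\sqrt\ell$, and consider the de la Vallée Poussin kernel
$$v=v_++v_-,\qquad v_\pm(\tau)=\frac{e^{\pm ib\tau}-e^{\pm2ib\tau}}{2\pi b\tau^2}.$$
It is twice one Fejér kernel minus another, so $\|v\|_1\le3$. Its Fourier transform $\hat v$ equals 1 on $[-b,b]$, vanishes outside $[-2b,2b]$, and is linear in between.

The function $v$ is entire, while $v_+$ has a simple pole at 0 with residue $1/(2\pi i)$. In $\int F(x_1+\tau,x_2)v(\tau)\,d\tau$, move the contour to $\operatorname{Im}\tau=-y$. Then move the $v_+$ part to $\operatorname{Im}\tau=y$. The residue contributes $F(x_1,x_2)$. Each of the two remaining integrals is at most
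$$\frac{e^{2ry^2-by}}{\pi b}\int_{\mathbb R}\frac{d\tau}{\tau^2+y^2}=\frac{e^{2ry^2-by}}{by}$$
in absolute value.

Take $y=b/(4r)$. If $\ell\ge r$, convolution with $v$ in one coordinate changes $F$ by at most $8e^{-\ell/(8r)}$. If $\ell<r$, the trivial bound 4 gives the same conclusion. Convolving in both coordinates,
$$\|F-(v\otimes v)*F\|_\infty\le(1+3)\cdot8e^{-\ell/(8r)}.\tag{3}$$

*Deconvolving.* Define $\kappa$ by $\hat\kappa(\xi)=\hat v(\xi)e^{\xi^2/4}$. On $[-2b,2b]$ we have $|\hat\kappa|\le e^\ell$ and $|\hat\kappa'|\le2be^\ell$. By Cauchy–Schwarz and Plancherel,
$$\|\kappa\|_1^2\le\pi\int(1+\tau^2)\kappa^2=\frac12\int(\hat\kappa^2+\hat\kappa'^2)\le10b^3e^{2\ell}\le5e^{3\ell}.$$
So $G=(\kappa\otimes\kappa)*F$ is bounded by $5e^{3\ell}$. For $W\sim\mathcal N(0,I_2/2)$, it satisfies $\mathbb E\,G(x+W)=((v\otimes v)*F)(x)$.

*Returning to counts.* Let $\theta$ be uniform on the unit circle, and let $\Gamma_{k+1}$ be an independent $\mathrm{Gamma}(k+1,1)$ variable. Define
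$$h(k)=\mathbb E\,G\big(\sqrt{\Gamma_{k+1}}\,\theta\big).$$
By the Poisson mixture representation of the noncentral chi-square law, $\|\sqrt\lambda\,\theta+W\|_2^2$ is distributed as $\Gamma_{N+1}$ with $N\sim\mathrm{Poi}(\lambda)$. The vector $\sqrt\lambda\,\theta+W$ is rotation invariant, so $\Pi h(\lambda)=\mathbb E\,G(\sqrt\lambda\,\theta+W)$. Since $F(\sqrt\lambda\,\theta)=\Pi\psi(r\lambda)$, the claim follows from (3). ∎

**Proof of Theorem 1.** Take $\ell=\frac1{24}\log(t/K)$. If $\ell<1$, the trivial bound 2 suffices.

For bounded $\psi$, write $\langle\psi,s\rangle=\sum_{k\ge1}\psi(k-1)s_k$. The derivative of $\mathbb P(\mathrm{Poi}(y)\ge k)$ is $\mathbb P(\mathrm{Poi}(y)=k-1)$, so
$$\langle\psi,s[r\lambda]\rangle=r\sum_x\int_0^{\lambda_x}\Pi\psi(ry)\,dy .$$
Suppose $\|\psi\|_\infty\le1$ and $\sum_x\lambda_x\le t$. By Lemma 2, this quantity is within $32rte^{-\ell/(8r)}$ of $r\langle h,s[\lambda]\rangle$. Apply this to two sequences $\lambda,\mu$ with sums at most $t$, and take the supremum over $\psi$:
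$$\|s[r\lambda]-s[r\mu]\|_1\le5re^{3\ell}\|s[\lambda]-s[\mu]\|_1+64rte^{-\ell/(8r)} .$$

Now let $\lambda_x=\langle n,p(x)\rangle$ and let $\mu$ be the fitted sequence. Since $\lambda$ is feasible for the fit,
$$\|s[\lambda]-s[\mu]\|_1\le2\|S(n)-s(n)\|_1+1.$$
By Lemma 1, the expectation in the theorem is at most
$$Ce^{3\ell}(K/t)^{1/4}+64e^{-\ell/(8r)}=C(K/t)^{1/8}+64(K/t)^{1/(192r)}.\qquad∎$$

## Appendix C. Proofs of Section 4.3

**Proof of Theorem 2.** Put $\omega=K/\log T$, so that $\rho=\omega\log(1+1/\omega)$. This is increasing in $\omega$, and regret never exceeds 2. We may therefore assume that $\omega$ is below a small absolute constant. Then $T$ is large, and
$$Kt/T\le800\,\omega\log(1/\omega)\le1,\qquad t/K\ge T/\log^2T\ge\sqrt T .$$

The grid $\{rn:|n|=t\}$ contains a point within $\ell_1$ distance $rK$ of a maximizer of $\Phi$. The final counts satisfy $\|n^\pi-r\hat n\|_1\le2Kt+K$. By Theorem 1,
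$$\bar R_\pi\le\frac Kt+\frac{3Kt}T+2C\,(K/t)^{1/(192r)}.$$
The choice of $t$ gives
$$(K/t)^{1/(192r)}\le\exp\Big(-\frac{t\log T}{384\,T}\Big)\le\omega.$$
Finally, $K/t$ and $(K/T)^{1/4}$ are $O(\omega)$, so Proposition 1 completes the proof. ∎

**Proof of Theorem 3.** We may assume $\ell\ge1$. We analyze the run that completes all $T$ stages. Let $n_j=\sum_{j'\le j}e_{I_{j'}}$ be its stage counts and $\tilde n$ its total pull counts.

The non-probe pulls of arm $i$ differ from $n_T(i)$ by a martingale with variance $\mathbb E\,n_T(i)$. Hence $\mathbb E\|\tilde n-n_T\|_1\le\delta T+\sqrt{KT}$. Stopping or padding to exactly $T$ pulls at most doubles this distance. By Proposition 1, it suffices to bound $\Phi^*-\mathbb E\Phi(n_T)$.

*Step 1: linearization.* Let $g_i(u)=\sum_xp_i(x)f'(\langle u,p(x)\rangle)$ be the gradient of the concave function $\Phi$, and let $Tw^*$ be a maximizer. Put
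$$u_j=r_jn_j,\qquad v_j=r_jn_{j-1},\qquad D_j=j(\Phi^*-\Phi(u_j)),\qquad u_0=0,\quad D_0=0.$$
Since $ju_j-(j-1)u_{j-1}=Te_{I_j}$, the tangent inequality at $u_j$ gives
$$D_j-D_{j-1}=\Phi^*-\Phi(u_j)+(j-1)\big(\Phi(u_{j-1})-\Phi(u_j)\big)\le T\langle g(u_j),w^*-e_{I_j}\rangle .$$

We now replace $u_j$ by $v_j$, which is known before stage $j$. Coordinatewise, $g(u_j)\le g(v_j)$. Suppose $I_j=i$ and $n_{j-1}(i)=k\ge1$. Then $\langle u_j,p(x)\rangle\le(1+1/k)\langle v_j,p(x)\rangle$, so (1) gives $g_i(v_j)-g_i(u_j)\le C_\varphi/k$. For $k=0$ this difference is at most 2. These errors sum to at most $C_\varphi\sqrt{KT}$. Therefore
$$\Phi^*-\mathbb E\Phi(n_T)\le\sum_j\mathbb E\langle g(v_j),w^*-q_j\rangle+C_\varphi\sqrt{KT}.\tag{4}$$

*Step 2: bias of the probes.* Let $\Lambda_j(x)=\langle n_j,p(x)\rangle$. Let $E_{j,x}$ be the event that no probe before stage $j$ returned $x$. Let $G_j(i)$ be the mean of $Y_j$, given the past and given that arm $i$ is probed. Then $g(v_j)=G_j+B_j+W_j$, where
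$$B_j(i)=\sum_xp_i(x)\mathbb 1_{E_{j,x}}\big[f'(r_j\Lambda_{j-1}(x))-h_j(M_{j-1}(x))\big],$$
$$W_j(i)=\sum_xp_i(x)\mathbb 1_{E_{j,x}^c}\big[f'(r_j\Lambda_{j-1}(x))-a\big].$$

To control $B_j$, represent the non-probe pulls by independent counts $\xi_{j,i}(y)\sim\mathrm{Poi}(P_i(y))$, one for each stage, arm and species. Fix $x$, and let $\mathcal G$ be generated by all the randomness except the variables $\xi_{j,i}(x)$.

Consider the modified run that sets $Y_j=a$ whenever a probe returns $x$. Its decisions are $\mathcal G$-measurable, and they agree with the real ones until a probe first returns $x$. Hence $E_{j,x}\in\mathcal G$, and on this event $q_j,I_1,\dots,I_{j-1}$ are $\mathcal G$-measurable. On the same event, $M_{j-1}(x)$ has conditional law $\mathrm{Poi}(\Lambda_{j-1}(x))$.

We may thus replace $h_j(M_{j-1}(x))$ by $\Pi h_j(\Lambda_{j-1}(x))$ inside the expectation, one species at a time. Lemma 2 gives
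$$\sum_j\mathbb E\langle B_j,w^*-q_j\rangle\le64\sum_{j\ge1}e^{-\ell j/(8T)}\le512\,T/\ell.\tag{5}$$

Since $f'$ decreases to $a$, we have $W_j\ge0$. Given the past and $I_{j'}$, stage $j'$ probes $x$ with probability $\delta(\Lambda_{j'}(x)-\Lambda_{j'-1}(x))$. It follows that
$$\mathbb E\big[\mathbb 1_{E_{j,x}^c}e^{-\Lambda_{j-1}(x)/2}\big]\le\delta\,\mathbb E\sum_{j'<j}\big(\Lambda_{j'}(x)-\Lambda_{j'-1}(x)\big)e^{-\Lambda_{j'}(x)/2}\le2\delta .$$
Together with (1) and $r_j\ge1$, this gives
$$\sum_j\mathbb E\langle W_j,w^*-q_j\rangle\le C_\varphi\delta T.\tag{6}$$

*Step 3: the bandit bound.* The rule for $q_j$ is the regularized-leader form of the algorithm of Audibert and Bubeck (2009). For nonnegative $z_j$ it satisfies
$$\sum_j\langle z_j,q_j-w^*\rangle\le\frac{2\sqrt K}\eta+\eta\sum_{j,i}q_j(i)^{3/2}z_j(i)^2 .$$
This is the standard regularized-leader inequality, with each coordinate of the stability term bounded by
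$$\max_{y\ge0}\Big\{(q-y)z-\frac{(\sqrt y-\sqrt q)^2}{\eta\sqrt q}\Big\}=\frac{\eta q^{3/2}z^2}{1+\eta\sqrt q\,z}.$$
Given the past, $z_j(i)$ has mean $H-G_j(i)$ and second moment at most $4H^2/(\delta q_j(i))$. Hence
$$\sum_j\mathbb E\langle G_j,w^*-q_j\rangle\le6H\sqrt{KT/\delta}=30\,T(K/T)^{1/4}.\tag{7}$$

Combining (4)–(7) gives $R_\pi\le512/\ell+C_\varphi(K/T)^{1/4}$. ∎

## Appendix D. Proofs of Section 4.4

### D.1 Two auxiliary lemmas

In both lemmas, $\varphi$ has finite order and is not linear. For a probability measure $\nu$ on $[0,\infty)$, let
$$F_\nu(t)=\int\frac{f(tz)}z\,\nu(dz),\qquad\text{so that}\qquad F_\nu'(t)=\int f'(tz)\,\nu(dz).$$
The first integrand is extended continuously to $z=0$.

A *pool* is a finitely supported distribution $Q$ on species of interest. At a scale $m$, put $F_Q(t)=\frac1m\sum_xf(tmQ(x))$. Note that $F_Q(0)=0$ and $|F_Q'|\le1$.

**Lemma 3 (Indistinguishable pools).** *Let $m\ge C$, $L=\lceil2\log m\rceil$, $1\le Z\le L^3$ and $n=\lfloor mL/(64Z)\rfloor$. Let $\nu_0,\nu_1$ be probability measures on $[0,Z]$ with the same first $L$ moments. There are random pools $Q_0,Q_1$ on a common label set with two properties.*

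1. *For $\theta\in\{0,1\}$ and $t\in\{\frac13,\frac23,1\}$, both $|F_{Q_\theta}(t)-F_{\nu_\theta}(t)|$ and $|F_{Q_\theta}'(t)-F_{\nu_\theta}'(t)|$ are surely at most $\zeta=C_\varphi m^{-1/4}$.*
2. *The marginal laws of $n$ draws from $Q_0$ and from $Q_1$ are within total variation distance $m^{-1/4}$.*

**Proof.** Shift both measures to the right by $1/m$. Their moments still match, their supports lie in $[1/m,2Z]$, and the quantities in part 1 move by at most $2/m$.

Let $(z_x)$ be a Poisson point process with intensity $m\,\nu_\theta(dz)/z$. If $|g|\le1$, then $\frac1m\sum_xz_xg(z_x)$ has mean $\int g\,d\nu_\theta$ and variance at most $2Z/m$. Consider the seven functions $g(z)=1$, $f(tz)/z$ and $f'(tz)$, with $t$ as above. Let $\mathcal E$ be the event that all seven deviations are at most $m^{-1/4}$. By Chebyshev's inequality, $\mathbb P(\mathcal E^c)\le14Z/\sqrt m$.

Condition on $\mathcal E$, and put $Q_\theta(x)=z_x/\sum_yz_y$. There are at most $2m^2$ points. Give them distinct, uniformly random labels from a set of size $\lceil2m^2\rceil$. Since $mQ_\theta(x)=z_x(1+O(m^{-1/4}))$, part 1 follows from $|f'|\le1$ and the last bound in (1).

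For part 2, the random labeling makes the draws uniform given their profile, so it suffices to compare profiles. Drop the conditioning, and give point $x$ an independent $\mathrm{Poi}(yz_x)$ count, where $y=2n/m$. The numbers of points with count $k=1,2,\dots$ are independent Poisson variables with means
$$\mu_{\theta,k}=2n\int e^{-yz}\frac{(yz)^{k-1}}{k!}\,\nu_\theta(dz).$$
Expand the exponential. Terms of degree at most $L$ are the same for both $\theta$. Since $4yZ\le L/8$, the distance between the two profile laws is at most
$$\sum_k|\mu_{0,k}-\mu_{1,k}|\le2n\sum_{d>L}\frac{(4yZ)^d}{d!}\le2n\sum_{d>L}(e/8)^d\le2ne^{-L}.$$

On $\mathcal E$, the total count is Poisson with mean at least $3n/2$, so it is below $n$ with probability at most $6/n$. Otherwise, a uniform subsample of size $n$ is an i.i.d. sample from $Q_\theta$. Its profile is a randomized function of the full profile. The distance in part 2 is therefore at most
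$$2ne^{-L}+\frac{28Z}{\sqrt m}+\frac{12}n,$$
which is below $m^{-1/4}$ for large $m$. ∎

**Lemma 4 (A hidden gap).** *There is $C_1\ge1$, depending only on $\varphi$, with the following property. For every integer $L$ and every $1\le\sigma\le L/C_1$, there are probability measures $\nu_0,\nu_1$ on $[0,L^2/\sigma]$ with the same first $L$ moments and*
$$F_{\nu_1}(1)-F_{\nu_0}(1)\ge e^{-C_1\sigma}.$$

**Proof.** Let $Z=L^2/\sigma$ and $g(z)=f(z)/z=\int_0^1f'(tz)\,dt$. Let $p$ be the best uniform approximation to $g$ on $[0,Z]$ by a polynomial of degree at most $L$, and let $\varepsilon\le1$ be its error. By the duality between moment matching and approximation, the largest attainable gap is $2\varepsilon$ (see Wu and Yang, 2016). It remains to bound $\varepsilon$ from below.

Bernstein's lemma states that a polynomial of degree at most $L$, bounded by 1 on $[-1,1]$, is bounded by $(|w|+|w^2-1|^{1/2})^L$ at $w\in\mathbb C$. Since $|p|\le2$ on $[0,Z]$, taking $w=1-2z/Z$ gives
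$$|p(z)|\le2\Big(\sqrt{|z|/Z}+\sqrt{1+|z|/Z}\Big)^{2L}\le2e^{2\sqrt{\sigma|z|}}.$$
By (2), $|g(z)|\le e^{2|z|}$. By (1) with $P\not\equiv0$, there is $D_0\ge64$ such that $|g(-D)|\ge e^{D/2}$ for all $D\ge D_0$.

Set $D=D_0\sigma$. For $C_1$ large enough, $2D\le Z$. The entire function $g-p$ then satisfies three bounds:

- $|g-p|\le\varepsilon$ on $[0,2D]$;
- $|g-p|\le e^{5D}$ on the disc $|z|\le2D$;
- $|(g-p)(-D)|\ge e^{D/2}-2e^{D/4}\ge1$.

The two-constants theorem (Ransford, 1995) concerns a holomorphic function bounded by $M$ on a domain and by $\varepsilon$ on part of its boundary. It bounds the function by $\varepsilon^\chi M^{1-\chi}$ at any point where that part has harmonic measure $\chi$. Apply it at $-D$ in the disc slit along $[0,2D]$. By scaling, $\chi>0$ is an absolute constant. We obtain $1\le\varepsilon^\chi e^{5D}$, so $\varepsilon\ge e^{-5D_0\sigma/\chi}$. ∎

### D.2 Proof of Theorem 4

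If $f$ is linear, the problem is a Bernoulli bandit with reward $\mathbb 1\{x\in A\}$ or its complement, scaled by $|a|$. Its minimax regret per draw is of order $|a|\sqrt{K/T}$ (Auer et al., 2002; Audibert and Bubeck, 2009).

The other two upper bounds are Theorems 2 and 3. For the lower bounds, we bound the pseudo regret under a prior and then apply Proposition 1. Duplicating an arm shows that $R^*$ is nondecreasing in $K$.

**Case 1: $f$ is not concave.** Since $\rho\le1$ and $\rho(\lfloor\log T\rfloor,T)\ge c$, we may assume $\omega=K/\log T\le1$.

*The shared species.* Choose $\alpha>\beta>0$ and $\kappa>0$ such that $f''\ge\kappa$ on $[\alpha-\beta,\alpha+\beta]$. For each $\xi\in\{\pm1\}^K$, create $\lfloor T/(2^{K+1}\alpha)\rfloor$ species with $p_i(x)=(\alpha+\beta\xi_i)/T$. For large $T$, their total number $J$ lies in $[T/(4\alpha),T/(2\alpha)]$. Their mass under each arm is at most $1/2$.

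Consider an allocation $Tw$, and let $\xi$ be uniform. Then $\langle w,\xi\rangle$ has mean zero and variance $\|w\|_2^2\le\max_iw_i$. By strong convexity, the contribution of these species to $\Phi(Tw)$ is
$$J\,\mathbb E f(\alpha+\beta\langle w,\xi\rangle)\le J\,\frac{f(\alpha-\beta)+f(\alpha+\beta)}2-\gamma T\big(1-\max_iw_i\big),\qquad\gamma=\frac{\kappa\beta^2}{8\alpha}.$$
Equality holds at the vertices of the simplex.

*The private species.* Put
$$\tau=\min\Big\{\frac12,\frac\gamma4\Big\},\qquad m=\tau T,\qquad\sigma=1+\frac{\log(1/\omega)}{2C_1}.$$
Apply Lemmas 4 and 3 with $L=\lceil2\log m\rceil$ and $Z=L^2/\sigma$. For large $T$, they give a gap $\varepsilon$ and a sample size $n$ with
$$\varepsilon\ge e^{-C_1}\sqrt\omega\ge4\zeta,\qquad c_\varphi\,\sigma T/\log T\le n\le T/2 .$$

Each arm puts mass $\tau$ on its own pool, and its unused mass on a species outside $A$. A uniformly random arm $i^*$ receives a copy of $Q_1$. The other arms receive copies of $Q_0$. The copies are independent and have disjoint label sets.

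Let $w=n^\pi/T$, and let $\hat\imath$ be a most pulled arm. The pool $Q$ of arm $i$ contributes $mF_Q(w_i)$. Moving from $w$ to $e_{\hat\imath}$ therefore changes the total contribution of the pools by at most $2m(1-w_{\hat\imath})$. Since $\gamma\ge4\tau$, comparing with $Te_{i^*}$ gives
$$\frac{\Phi^*-\Phi(n^\pi)}T\ge2\tau(1-w_{\hat\imath})+\frac{\tau\varepsilon}2\,\mathbb 1\{\hat\imath\ne i^*\}.\tag{8}$$

*The cost of searching.* Say that an arm is *opened* when it is selected for the $(n+1)$-th time. Let $E_i$ be the event that $i$ is among the first $\lfloor K/2\rfloor$ arms opened. If all pools are copies of $Q_0$, the probabilities of these events sum to at most $K/2$.

The event $E_i$ depends on arm $i$ only through its first $n$ entries. By Lemma 3, replacing its pool by $Q_1$ changes the probability of $E_i$ by at most $m^{-1/4}$. Hence $\mathbb P(E_{i^*}^c)\ge1/4$.

On $E_{i^*}^c$, one of the following holds:

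- $\hat\imath\ne i^*$;
- $\hat\imath=i^*$ is never opened, so $1-w_{\hat\imath}\ge1/2$;
- $\hat\imath=i^*$ and $\lfloor K/2\rfloor$ other arms are opened, so $1-w_{\hat\imath}\ge\lfloor K/2\rfloor n/T$.

By (8), the average pseudo regret is at least
$$c_\varphi\min\{\sqrt\omega,\ \omega\sigma\}\ge c_\varphi\,\omega\log(1+1/\omega).$$
For large $T$, the error in Proposition 1 is less than half of this.

**Case 2: $f$ is concave and not linear.** We may assume that $K$ is even. Put $m=2T/K$ and $L=\lceil2\log m\rceil$. Since $f'$ is analytic, it decreases strictly to $a$. Let $d=f'(0)-a>0$, and choose $z_0\ge1$ with $f'(z_0/3)\le a+d/4$.

*The two measures.* For integers $|j|\le L$, define
$$z_j=z_0(1+16j^2),\qquad b_j=\frac{\binom{2L}{L+j}}{\binom{2L}L(1+16j^2)} .$$
If $p$ is a polynomial of degree at most $L$, then $(p(z_j)-p(0))/z_j$ is a polynomial in $j$ of degree less than $2L$. Its finite difference of order $2L$ vanishes, which means that
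$$\sum_j(-1)^jb_j\big(p(z_j)-p(0)\big)=0.$$

Let $b=\sum_{j\text{ even}}b_j\in[1,2]$, and note that $\sum_{j\text{ odd}}b_j\le1/4$. Define $\nu_0=b^{-1}\sum_{j\text{ even}}b_j\delta_{z_j}$. Define $\nu_1$ as $b^{-1}\sum_{j\text{ odd}}b_j\delta_{z_j}$, with the remaining mass placed at 0. These measures share their first $L$ moments. Moreover, $\nu_1(\{0\})\ge3/4$ and $\nu_0(\{z_0\})\ge1/2$. Consequently
$$F_{\nu_1}'(\tfrac23)-F_{\nu_0}'(\tfrac13)\ge\frac d2,\qquad F_{\nu_1}(\tfrac23)-\tfrac23F_{\nu_1}'(\tfrac23)\ge0,\qquad F_{\nu_0}(\tfrac13)-\tfrac13F_{\nu_0}'(\tfrac13)\ge\gamma,\tag{9}$$
where now $\gamma=\big[f(z_0/3)-(z_0/3)f'(z_0/3)\big]/(2z_0)>0$.

Apply Lemma 3 with $Z=17z_0L^2$. Its sample size $n$ is of order $m/\log m$, with constants depending on $\varphi$.

*The instance.* Form $K/2$ independent blocks on disjoint label sets. Each block has a left arm and pool, and a right arm and pool. An arm draws from the pool on its own side with probability $2/3$, and from the other pool otherwise. A fair coin decides which pool is a copy of $Q_1$, and the other is a copy of $Q_0$. Call the arm on the side of $Q_1$ *good*.

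If the good arm is pulled $u$ times and its partner $v$ times, the block contributes
$$V(u,v)=mF_{Q_1}\Big(\frac{2u+v}{3m}\Big)+mF_{Q_0}\Big(\frac{u+2v}{3m}\Big)$$
to $\Phi$. Put $\lambda=\frac23F_{\nu_1}'(\frac23)+\frac13F_{\nu_0}'(\frac13)$, and define
$$\Delta=V(m,0)-V(u,v)+\lambda(u+v-m)+\zeta(m+u+v).$$
Pulling every good arm $m$ times is a feasible allocation, and the terms $u+v-m$ sum to zero over the blocks. Hence
$$\Phi^*-\Phi(n^\pi)\ge\sum_{\text{blocks}}\Delta-2\zeta T.\tag{10}$$

By (9) and Lemma 3, $|\partial_uV(m,0)-\lambda|\le\zeta$ and $\partial_vV(m,0)\le\lambda-d/6+\zeta$. Concavity then gives $\Delta\ge dv/6\ge0$. If $u+v<n$, the last two bounds in (9) also give
$$\Delta\ge(\gamma-2\zeta)m-2n\ge\gamma m/2$$
for large $m$.

*The cost of not knowing the coin.* If a block receives at least $n$ pulls, guess its good arm by majority among the first $n$, breaking ties to the left. Otherwise make no guess. This procedure uses at most $n$ draws from each of the block's pools. By Lemma 3, it produces a correct guess with probability at most $1/2+m^{-1/4}\le3/4$.

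With probability at least $1/4$, therefore, either $u+v<n$ or $v\ge n/2$. Thus $\mathbb E\Delta\ge c_\varphi n$ in every block. By (10) and Proposition 1,
$$R^*(U,K,T)\ge\frac{c_\varphi}{\log m}-C_\varphi m^{-1/4},$$
which is of order $1/\log(T/K)$ once $T\ge C_\varphi K$. ∎
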